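\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\cO}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Euclidean Regularisation Makes Transport Variables Nearly Free in Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Euclidean Regularisation in Linear Programming}
\institute{}
\maketitle

\begin{abstract}
An entry of a transport plan occurs in only two equations. We show that, in a linear program with otherwise arbitrary constraints, every variable of this kind can be processed at polylogarithmic amortised cost, whatever its two coefficients are. If the program has $M$ variables, its size without these variables is $S$, and its dual has a known point with constant margin, then accuracy $\varepsilon$ is reached in $\tO(M+S/\varepsilon)$ expected arithmetic operations. The best previous first-order bound was $\tO((M+S)/\varepsilon)$. For the linear relaxation of MAP inference with $n$ labels, and for any network of $n\times n$ transport plans with unknown marginals, the accuracy-dependent cost falls by a factor of $n$. The method is an accelerated Sinkhorn--Knopp iteration with an adaptively weighted Euclidean regulariser, and the saving comes from the exact zeros that this regulariser produces.
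\end{abstract}

\section{Introduction}

The discrete Optimal Transport (OT) problem \cite{peyre} asks for the cheapest non-negative $n\times n$ matrix with given row and column sums. Regularising it by the squared Euclidean norm instead of the entropy gives sparse plans \cite{blondel}. Pasechnyuk, Persiianov, Dvurechensky and Gasnikov \cite{source} analysed four methods for this regulariser. Their best estimate is $\cO(n^3/\varepsilon)$ for bounded costs, and they concluded that sparsity is paid for by a worse dependence on the dimension. We show that the zeros can be turned into a saving, even when the plans are only a part of a larger linear program. Formally, we consider the pair of problems
\begin{gather}
\textstyle\min_{x\in\mathbb R^M_+}\{P(x)\equiv\ip cx+\|A^\top x-b\|_1\},\label{eq:primal}\\
\textstyle V\equiv\max\{\ip by\;\vert\; Ay\le c,\ y\in Q\},\qquad Q\equiv[-1,1]^N,\label{eq:dual}
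\end{gather}
where the rows of $A\in\mathbb R^{M\times N}$ satisfy $\|A_k\|_1\le1$. Problem \eqref{eq:primal} is a linear program in standard form with penalised equations. We assume that $y^\circ\in Q$ and $\kappa\in(0,1]$ are given such that
\begin{equation}\label{eq:slater}
Ay^\circ\le c-\kappa\one .
\end{equation}
In all our applications $y^\circ$ is explicit and $\kappa\ge1/4$. For $\varepsilon\in(0,1]$, an \emph{$\varepsilon$-solution} is a vector $x\ge0$ together with a feasible point $y$ of \eqref{eq:dual} such that
\[
P(x)-\ip by\le\varepsilon\|b\|_1 .
\]
Since $\ip by\le V\le P(x)$, both are then nearly optimal.

Call a row of $A$ \emph{short} if it has at most two non-zero entries, and \emph{long} otherwise. The entries of a transport plan correspond to short rows. Put
\[
S\equiv N+(\text{number of non-zero entries in the long rows}).
\]

\textbf{Contribution}. We prove that an $\varepsilon$-solution can be found in
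\[
\textstyle\tO\left(M+\frac{S}{\kappa\varepsilon}\right)
\]
expected arithmetic operations, where $\tO$ hides powers of $\log(2MN/(\kappa\varepsilon))$. The first term is the cost of reading the short rows. The second is the best known first-order bound for the problem from which they have been deleted. No assumption is made on the pattern or the coefficients of the short rows, or on the structure of the long ones. Table~\ref{table:rates} lists some consequences.

\begin{table}[ht!]
\caption{Arithmetic complexity, up to logarithmic factors, for normalised costs. The right column is what the area-convex methods \cite{sherman,jt} give for the same formulations.}
\label{table:rates}
\centering
{\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|c|c|}
Problem & this paper & previous\\ \hline
General, Thm~\ref{thm:main} & $M+S/(\kappa\varepsilon)$ & $(M+S)/(\kappa\varepsilon)$\\
MAP relaxation, edge set $E$, Thm~\ref{thm:network} & $|E|n^2+|E|n/\varepsilon$ & $|E|n^2/\varepsilon$\\
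Deconvolution, kernel $L$, Thm~\ref{thm:network} & $n^2+(n+\nnz L)/\varepsilon$ & $(n^2+\nnz L)/\varepsilon$\\
OT with gains, $M$ routes, Cor.~\ref{cor:positive} & $M+n/\varepsilon$ & $(M+n)/\varepsilon$\\ \hline
\end{tabular}}
\end{table}

Section~\ref{sec:back} reviews earlier bounds and the ideas we borrow. Section~\ref{sec:theory} proves the main theorem. Subsections~\ref{sec:sinkhorn}, \ref{sec:screen} and \ref{sec:acc} treat the inner solver, the handling of zero entries and the outer method, and Subsection~\ref{sec:cost} counts operations. Section~\ref{sec:app} derives the applications.

\section{Background}\label{sec:back}

For entropy-regularised OT \cite{cuturi}, the Sinkhorn--Knopp algorithm needs $\tO(n^2/\varepsilon^2)$ operations \cite{altschuler,dgk}. Sherman's area convexity \cite{sherman,jt} solves box-simplex games with $\tO(1/\varepsilon)$ matrix-vector products. It gives $\tO(n^2/\varepsilon)$ for OT \cite{jst}, the same cost per measure for barycenters \cite{dt}, and recent bounds for multimarginal OT \cite{augustino}. Penalising the largest violation in \eqref{eq:dual} with coefficient $2\|b\|_1/\kappa$ produces such a game, whence the right column of Table~\ref{table:rates}. These methods, like accelerated message passing \cite{lee}, read a whole cost matrix in each update. For the Euclidean regulariser, the Sinkhorn--Knopp iteration appears in \cite{blondel,lorenz}, complexity estimates in \cite{source}, and linear convergence at a fixed regularisation parameter in \cite{gnr}.

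Interior point methods have a logarithmic dependence on $\varepsilon$. They take $\tO(n^2)$ operations for a single OT problem \cite{brand20}, almost linear time for network flows \cite{chen}, and $\tO(M+N^{3/2})$ for generalised flows \cite{jkls}. We claim no improvement for a single OT problem. These bounds rely on the absence of long rows, and the general bound of this family is $\tO(MN+N^{5/2})$ \cite{brand21}. Long rows do change the problem: the barycenter program is not a minimum-cost flow \cite{lin}, and solving the MAP relaxation exactly is as hard as general linear programming \cite{prusa}.

Several of our tools have precedents. The outer iteration is an inertial proximal method \cite{alvarez} with a growing diagonal metric, as in \cite{duchi}. Increasing the weights of violated constraints goes back to Clarkson \cite{clarkson} and to width reduction \cite{christiano}. Geometric random shifts are used to avoid near ties in \cite{linial}. The detection of changed slacks without a full scan is central to \cite{brand20,jkls}, which use expander decompositions, and \cite{bernstein} examines different edges at different frequencies. Our data structure uses ball growing \cite{leighton} and the logarithmic method \cite{bentley}. The main new devices are a rule that adapts the Euclidean weights while keeping their sum small, and auxiliary quadratic terms that bound how often zero entries must be examined. One energy inequality pays for both.

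\section{Theoretical guarantees}\label{sec:theory}

\subsection{Common reasoning}

Zero rows and rows with $c_k>1$ are redundant in \eqref{eq:dual}. We delete them and set their $x_k$ to zero. The problem is trivial if no row remains or $b=0$. Otherwise, rescaling $b$ and $x$ together, we assume $\|b\|_1=\kappa$, so that the target gap is $\kappa\varepsilon$.

\begin{lemma}\label{lem:restore}
Let $0<\sigma\le\kappa$, $y\in Q$ and $Ay\le c+\sigma\one$. Then $y'=(1-\frac\sigma\kappa)y+\frac\sigma\kappa y^\circ$ is feasible and $\ip b{y'}\ge\ip by-2\sigma$. In particular, $\ip by\le V+2\sigma$.
\end{lemma}
\begin{proof}
Feasibility follows from \eqref{eq:slater}, and $|\ip b{y-y^\circ}|\le2\kappa$.\qed
\end{proof}

The method runs in stages with $\sigma=\kappa,\kappa/2,\dots$, and ends after the first stage with $4\sigma\le\kappa\varepsilon$. A stage receives a feasible $y^0$ with
\begin{equation}\label{eq:warm}
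\ip b{y^0}\ge V-8\sigma
\end{equation}
and returns $x\ge0$ and a feasible $y$ with $P(x)-\ip by\le4\sigma$. This $y$ satisfies \eqref{eq:warm} for the next stage, and $y^\circ$ satisfies it for the first one. Fix a stage and put
\[
\textstyle\ell=\left\lceil C_0\log\frac{2MN}{\kappa\varepsilon}\right\rceil,\qquad\theta=\frac{\sigma}{8\ell},\qquad\rho=\frac{\sigma}{\ell^7},\qquad T=\left\lceil\frac{300}{\rho}\right\rceil .
\]
The absolute constant $C_0$ is chosen so large that $\ell$ exceeds every absolute constant, and $2^\ell$ every fixed polynomial in $M,N,\ell,1/\sigma$, that occurs below.

A \emph{term} $e$ consists of a row $A_e$ of $A$, a weight $\mu_e>0$ and a threshold $\tau_e$. With $[z]_+\equiv\max\{0,z\}$, it defines the function
\[
\textstyle\psi_e(z)=\frac{\mu_e}{2\rho}[z-\tau_e]_+^2=\max_{x\ge0}\left\{x(z-\tau_e)-\frac{\rho}{2\mu_e}x^2\right\}.
\]
A collection of terms defines
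\begin{equation}\label{eq:f}
\textstyle f(y)=\sum_e\psi_e(\ip{A_e}y)-\ip by,\qquad x_k(y)=\sum_{e\text{ on row }k}\psi_e'(\ip{A_k}y)\ge0,
\end{equation}
and $\nabla f(y)=A^\top x(y)-b$. Thus $-f$ is the dual function of a Euclidean-regularised problem with costs $\tau_e$ and regularisation parameters $\rho/\mu_e$. The setting of \cite{source} corresponds to one term per row and equal weights.

Such a regulariser does not give sparsity when costs are tied, so we perturb them. For each short row draw an independent $\xi_k\in\{0,1,\dots\}$ with $\Pr(\xi_k\ge j)=2^{-j}$, and set $\tilde c_k=c_k+4\theta(\ell-\xi_k)$. For long rows set $\tilde c_k=c_k$. From now on, the \emph{variables} of a row are the indices of its non-zero entries.

\begin{lemma}\label{lem:sparse}
With probability at least $1-2^{-\ell/2}$, we have $c\le\tilde c\le c+\frac\sigma2\one$, and the following holds for all $y\in Q$ with $Ay\le\tilde c+\theta\one$. Each short row with $\tilde c_k-\ip{A_k}y<\theta$ can be assigned to one of its variables so that no variable receives more than $\ell$ rows.
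\end{lemma}
\begin{proof}
The first claim fails with probability at most $M2^{-\ell}$. If the second fails for some $y$, then by Hall's theorem some non-empty set $I$ contains all variables of more than $\ell|I|$ of these rows. Round the coordinates of $y$ in $I$ towards zero to multiples of $\theta$, obtaining $y'$. Among the short rows supported in $I$, more than $\ell|I|$ have $\tilde c_k-\ip{A_k}{y'}<2\theta$, and none has $\tilde c_k-\ip{A_k}{y'}<-2\theta$.

For fixed $I$ and $y'$, these two inequalities read $\xi_k>u_k$ and $\xi_k>u_k+1$ for some real $u_k$. Given the first, the second has probability at least $1/2$. Conditioning on the set of rows that satisfy the first, we see that the event has probability at most $2^{-\ell|I|}$. There are at most $(3N/\theta)^j$ choices of $I$ and the rounded coordinates with $|I|=j$. Finally, $M2^{-\ell}+\sum_{j\ge1}(3N2^{-\ell}/\theta)^j\le2^{-\ell/2}$.\qed
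\end{proof}

\subsection{The Sinkhorn--Knopp Sweep}\label{sec:sinkhorn}

For a positive vector $m$ write $\|u\|_m^2=\sum_im_iu_i^2$. We need to minimise, over a box $B$, functions of the form
\[
\textstyle F(y)=\sum_e\psi_e(\ip{A_e}y)+\frac1{2\rho}\|y\|_m^2+(\text{affine function}).
\]
At the current point $y$, put $z_e=\ip{A_e}y$ and $R_e(z)=\psi_e(z_e+z)-\psi_e(z_e)-\psi_e'(z_e)z$. This function is convex and $0\le R_e(z)\le\mu_ez^2/(2\rho)$. For a variable $i$ of $e$, let $w_{ei}=1/2$ if the row is short and $w_{ei}=|A_{ei}|$ if it is long. A \emph{sweep} replaces $y$ by $y+u$, where $u$ minimises
\[
\textstyle U(u)=\ip{\nabla F(y)}u+\frac1{2\rho}\|u\|_m^2+\sum_e\sum_{i:A_{ei}\ne0}w_{ei}R_e(A_{ei}u_i/w_{ei})
\]
subject to $y+u\in B$. The function $U$ is separable and piecewise quadratic, so each $u_i$ is found by sorting breakpoints. For OT this is a damped and simultaneous form of the Euclidean Sinkhorn--Knopp update \cite{lorenz,source}. A sweep costs $\tO(N+\sum_e\nnz A_e)$ operations.

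The next lemma allows a variable to occur in many terms, provided that these terms can be charged to their other variables.

\begin{lemma}\label{lem:sweep}
In some of the terms on short rows with two variables, declare one of the two variables exempt. Suppose that
\begin{equation}\label{eq:load}
\textstyle\sum_{e:\ i\text{ is not exempt in }e}\mu_e|A_{ei}|\le2\ell m_i,\qquad i=1,\dots,N.
\end{equation}
Then a sweep multiplies $F(y)-\min_BF$ by at most $1-1/(13\ell)$.
\end{lemma}
\begin{proof}
Since $\sum_iw_{ei}\le1$ and $R_e(0)=0$, Jensen's inequality gives $F(y+u)-F(y)\le U(u)$ for every $u$. Now let $y+u$ minimise $F$ on $B$, and let $\eta=1/(13\ell)$. It suffices to show $U(\eta u)\le\eta(F(y+u)-F(y))$.

For a variable $i$ that is not exempt in $e$, the bound $w_{ei}\ge|A_{ei}|/2$ gives
\[
\textstyle w_{ei}R_e(\eta A_{ei}u_i/w_{ei})\le2\eta^2\frac{\mu_e}{2\rho}|A_{ei}|u_i^2 .
\]
If $j$ is exempt and $i$ is the other variable, then
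\[
\textstyle2\eta A_{ej}u_j=2\eta\ip{A_e}u+(1-2\eta)\frac{-2\eta A_{ei}u_i}{1-2\eta},
\]
and convexity yields
\[
\textstyle\frac12R_e(2\eta A_{ej}u_j)\le\eta R_e(\ip{A_e}u)+4\eta^2\frac{\mu_e}{2\rho}|A_{ei}|u_i^2 .
\]
Summing, and using $R_e\ge0$ and \eqref{eq:load}, we obtain
\[
\textstyle U(\eta u)\le\eta\ip{\nabla F(y)}u+\eta\sum_eR_e(\ip{A_e}u)+\frac{\eta^2(1+12\ell)}{2\rho}\|u\|_m^2 .
\]
As $\eta(1+12\ell)\le1$, the right side is at most $\eta(F(y+u)-F(y))$.\qed
\end{proof}

\subsection{Screening of Zero Entries}\label{sec:screen}

Let points $y^0,\dots,y^T\in Q$ with $\|y^t-y^{t-1}\|_\infty\le\rho$ arrive one at a time. Each row has a current cost $\hat c_k$ and a slack $s_k(y)=\hat c_k-\ip{A_k}y$. A short row is either \emph{awake} or \emph{asleep}. The cost of a sleeping row does not change, and we shall certify that its slack stays positive without evaluating it at every step.

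\textbf{Batches}. Sleeping rows are kept in batches, which are divided into groups. At time $t$ we first update all groups, which may \emph{eject} some rows, and then dissolve the batches that expire. Next we examine every short row that is in no group. It is awake if $s_k(y^t)<\theta$, and otherwise it joins the new batch $t$. Batch $t\ge1$ expires at time $t+2^j$, where $2^j$ is the largest power of two dividing $t$. At time $T$ all remaining batches, including batch $0$, expire, and none is formed. At any time there is at most one batch for each $j$, hence at most $\ell$ batches.

\textbf{Groups}. Write a short row as $\ip{A_k}y=\alpha_ky_i+\alpha_k'y_j$, with $j=i$ and $\alpha_k'=0$ if it has one variable. We view it as an edge from a left copy of $i$ to a right copy of $j$ in a graph on $2N$ vertices. Let $\bar\alpha_k,\bar\alpha_k'$ be its coefficients after those of absolute value below $\rho$ are replaced by $\rho$. Round $\bar\alpha_k,\bar\alpha_k'$ towards zero to signed integer powers of $1+\ell^{-5}$.

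A group $G$ of batch $t_0$ consists of the rows with the same pair of rounded coefficients whose entry slacks $s_k^{\rm in}=s_k(y^{t_0})$ lie in the same interval $[D,2D)$, $D\in\{\theta,2\theta,4\theta,\dots\}$. Put
\[
d=D/\ell^5\ge32\rho,\qquad z_k=\ip{A_k}{y^t-y^{t_0}},
\]
so that the slack at the current time $t$ is $s_k^{\rm in}-z_k$. Let $\bar z_k$ be the same expression with the coefficients $\bar\alpha_k,\bar\alpha_k'$. Then $|z_k-\bar z_k|\le8\rho\le d/4$.

Within the group, a copy $v$ of variable $i$ has a scale $\lambda_v$ and a \emph{height} $h_v=\lambda_v(y_i^t-y_i^{t_0})$. Initially $\lambda_v$ is the first rounded coefficient on the left, and minus the second one on the right. For a row $k$ with left end $v$ and right end $v'$ we have
\[
\bar z_k=g_kh_v-g_k'h_{v'},\qquad g_k=\bar\alpha_k/\lambda_v,\qquad g_k'=-\bar\alpha_k'/\lambda_{v'} .
\]
The vertices are partitioned into \emph{clusters}, each with a tolerance $\delta$. Initially there is one cluster, with $\delta=\ell^{-5}$. Let $|G|$ and $\deg_G$ refer to the initial set of rows, and put $\vol(v)=\deg_G(v)/|G|+1/(2N)$. The total volume is $3$. To update the group, apply the first rule below as long as possible, and then apply the second rule to each cluster.

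\emph{Splitting.} Suppose the heights in a cluster have range greater than $D/16$. One of the two open sides of the midpoint of this range contains at most half of the vertices. Say it is the upper side, the other case being symmetric. Let $I_r$ be the set of vertices of the cluster whose height is within $8dr$ of the maximum. For $r\le\ell^4+1$ this set lies on the upper side. Choose $1\le r\le\ell^4$ with
\begin{equation}\label{eq:ball}
\vol(I_{r+1})\le(1+\ell^{-3})\vol(I_r).
\end{equation}
Such an $r$ exists, since otherwise $\vol(I_{\ell^4+1})\ge2^\ell/(2N)>3$. Separate $I_r$ from the rest of the cluster, keep $\delta$ in both parts, and eject the rows between them. An ejected row is \emph{doubtful} if it joins $I_r\setminus I_{r-1}$ to $I_{r+1}\setminus I_r$.

\emph{Rescaling.} Let $h$ be a height of largest absolute value in the cluster, and suppose $\delta|h|>d$. Eject the rows of the cluster with $|z_k|\ge d/4$. Multiply each $\lambda_v$ by $h/h_v$, which makes all heights in the cluster equal to $h$, and halve $\delta$.

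Rows that are never ejected are \emph{survivors}. Evaluate each $z_k$ at the time the row leaves $G$. Let $H(G)$ consist of the ejected, non-doubtful rows with $z_k>0$ and the survivors with $z_k\ge d/\ell^2$.

\begin{lemma}\label{lem:group}
For every sequence of points, each group has the following properties.
\begin{enumerate}
\item[(a)] $|z_k|\le D/2$ up to and including the time at which row $k$ leaves $G$.
\item[(b)] At most $|G|/\ell^2$ rows are doubtful, and they leave with $|z_k|\le35d$. All other ejected rows leave with $|z_k|\ge d/4$.
\item[(c)] $H(G)$ belongs to a family of at most $\exp(N\ell^3)$ sets that is determined when $G$ is formed.
\item[(d)] Maintaining $G$ costs $\tO(|G|)$ operations in total, plus $\tO(N)$ per time step.
\end{enumerate}
\end{lemma}
\begin{proof}
We claim that after each update every remaining row lies inside a cluster, and that in each cluster
\begin{gather*}
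\max h_v-\min h_v\le D/16,\qquad\delta|h_v|\le d,\qquad|\lambda_v|\le2,\\
|g_k-g_k'|\le\delta,\qquad g_k\in[1/2,2].
\end{gather*}
This holds initially, as $g_k,g_k'\in[1,1+\ell^{-5}]$. A new point changes each height by at most $2\rho$. So before and during the splittings the range is at most $D/8$, $\delta|h_v|\le2d$, and
\begin{equation}\label{eq:height}
|z_k-g_k(h_v-h_{v'})|\le\delta|h_{v'}|+d/4\le3d .
\end{equation}
Hence $|z_k|\le D/4+3d\le D/2$, which gives (a).

The splittings restore the bound on the range. In a rescaling, $|h|>d/\delta$ implies $h_v/h\in[1-\ell^5\delta/16,1]$. Since $\delta$ starts at $\ell^{-5}$ and is halved each time, the product of these ratios at a vertex is at least $7/8$. This preserves the bounds on $\lambda_v$ and $g_k$. For a row that remains, the new value of $|g_k-g_k'|$ is $|\bar z_k/h|\le(d/2)/(d/\delta)=\delta/2$. Also $(\delta/2)|h|\le d$. The claim follows. Heights never exceed $4$ in absolute value, so a rescaling requires $\delta>d/4$, and each vertex takes part in at most $\ell$ rescalings.

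For (b), the ends of a doubtful row differ in height by at most $16d$, so $|z_k|\le35d$ by \eqref{eq:height}. The ends of any other row ejected in a splitting differ by more than $8d$. Then $|z_k|\ge d$, and $z_k$ has the sign of $h_v-h_{v'}$. A vertex belongs to the separated set $I_r$ at most $\log_2(2N)$ times, since its cluster at least halves each time. Therefore $\sum\vol(I_r)\le\ell$, the sum being over all splittings. By \eqref{eq:ball}, the number of doubtful rows is at most $|G|\sum\vol(I_{r+1}\setminus I_r)\le|G|/\ell^2$.

For (c), we encode the history of the group. For a splitting, record its side and the sets $I_{r-1},I_r,I_{r+1}$. These determine the ejected rows, the doubtful ones, and the signs of $z_k$ for the others. Here $\sum|I_{r+1}|\le2N\sum\vol(I_{r+1})\le4N\ell$. For a rescaling of a cluster with $p$ vertices, record the cluster and the sets of its rows with $z_k\ge d/4$ and with $z_k\le-d/4$. Each set is cut out of the fixed vectors $A_k$ by a half-space in dimension at most $p$. By the Sauer--Shelah lemma it has at most $(M+1)^{p+1}$ possible values. The sum of $p$ over all rescalings is at most $2N\ell$. The survivors in $H(G)$ are specified by one more half-space, in dimension $N$. The record is a word of length $\cO(N\ell)$ over an alphabet of size $\cO(M+N)$, and it determines $H(G)$.

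For (d), at each time sort every cluster by height and compute prefix sums of volumes. Each of the at most $2N$ splittings is then located by $\cO(\ell^4)$ binary searches. Ejected rows are found by scanning the rows at the vertices of $I_r$ or of the rescaled cluster, and each vertex is scanned at most $2\ell$ times.\qed
\end{proof}

\textbf{Dampers}. An arbitrary sequence of points could cause the same rows to be ejected again and again. We prevent this by adding terms to the objective. When $G$ is formed, sort its rows by left end and cut the list into blocks of length $q=\lceil|G|/(S\ell^{18})\rceil$, the last one possibly shorter. Sample one row uniformly and independently from each block. A sampled row $k$, from a block of length $q_k$, receives a \emph{damper}, namely the term
\begin{equation}\label{eq:damper}
\textstyle\psi_e(\ip{A_k}y)=\omega_e\left[\frac{\ip{A_k}{y-y^{t_0}}}{s_k^{\rm in}}\right]_+^2,\qquad\omega_e=\frac{\sigma q_k}{\ell M}.
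\end{equation}
The damper is removed when its row leaves $G$. A group has at most $S\ell^{18}$ dampers. Let $n_i$ be the number of short rows that contain variable $i$.

\begin{lemma}\label{lem:damper}
At any time, the dampers satisfy $\sum_e\omega_e\le\sigma$ and $\sum_e\mu_e\le1$, and those with left variable $i$ have total weight at most $n_i/M+2/S$. Moreover, even if the points depend on the samples, with probability at least $1-2^{-\ell}$ all groups satisfy
\begin{equation}\label{eq:sample}
\textstyle|H(G)|\le\sum_{\text{sampled }k\in H(G)}q_k+|G|/\ell^7 .
\end{equation}
\end{lemma}
\begin{proof}
There are at most $\ell$ batches of at most $M$ rows, so $\sum_e\omega_e\le\sigma$. The weight of a damper is $\mu_e=2\rho\omega_e/(s_k^{\rm in})^2\le\omega_e/\sigma=q_k/(\ell M)$. The blocks of $G$ that contain a row with left end $v$ have total length at most $\deg_G(v)+2(q-1)\le\deg_G(v)+2|G|/S$. Summing over groups and batches gives the bounds on the weights.

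If $q=1$, then \eqref{eq:sample} is trivial. Otherwise $q\le2|G|/(S\ell^{18})$. Condition on the history before $G$ is sampled, and fix a set $H$ in the family of Lemma~\ref{lem:group}(c). The sum of $q_k$ over the sampled rows of $H$ has mean $|H|$. Its summands are independent, and their squared ranges add up to at most $q|G|$. By Hoeffding's inequality, it is below $|H|-|G|/\ell^7$ with probability at most $\exp(-S\ell^4)$. A union bound over the family and over the at most $TM$ groups completes the proof.\qed
\end{proof}

\subsection{Acceleration with Adaptive Weights}\label{sec:acc}

A common regularisation parameter must be small if some entries of the solution are large, and this spoils the smoothness of the dual. Algorithm~\ref{alg:stage} starts with weight $1/S$ on every row and adapts. When a row is violated by more than $\rho$, it is \emph{stiffened}: its weight is doubled, and its cost is raised until the violation disappears. Raising the cost lowers the objective, and this decrease will bound the total weight.

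\begin{algorithm}[ht]
\caption{One stage of the accelerated Euclidean Sinkhorn--Knopp method}
\label{alg:stage}
\begin{algorithmic}[1]
\Require $\sigma$ and a feasible $y^0$ satisfying \eqref{eq:warm}
\State Draw $\tilde c$; set $\hat c=\tilde c$, $p^0=0$ and $\mu_k=1/S$ for all $k$
\State Start the screening at $y^0$
\For{$t=1,\dots,T$}
\State $m_i^t=1/S+n_i/M+\sum_k\mu_k|A_{ki}|$, summing over long or ever stiffened rows
\State Form $f_t$ by \eqref{eq:f} from the dampers and the terms $(A_k,\mu_k,\hat c_k)$, $k$ long or awake
\State $F_t(y)=f_t(y)+\frac1{2\rho}\|y-y^{t-1}\|_{m^t}^2-\frac{1-\rho}\rho\ip{p^{t-1}}y$
\State $B_t=\{y\in Q\;\vert\;\|y-y^{t-1}\|_\infty\le\rho\}$
\State Obtain $y^t$ by $13\ell^2$ sweeps for $F_t$ on $B_t$, starting from $y^{t-1}$
\State $x^t=x(y^t)$ for the terms of $f_t$;\quad $\Delta^t=y^t-y^{t-1}$;\quad $p_i^t=m_i^t\Delta_i^t$
\For{each long or awake row with $s_k(y^t)<-\rho$}
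\State Stiffen it: $\hat c_k:=\ip{A_k}{y^t}$, $\mu_k:=2\mu_k$
\EndFor
\State Update the screening and the dampers at $y^t$
\EndFor
\State $\bar x=\frac1T\sum_{t=1}^Tx^t$,\quad $\bar y=\frac1T\sum_{t=1}^Ty^t$
\State \Return $\bar x$ and $(1-\frac\sigma\kappa)\bar y+\frac\sigma\kappa y^\circ$
\end{algorithmic}
\end{algorithm}

Sleeping rows have positive slack by Lemma~\ref{lem:group}(a). Thus all slacks are at least $-\rho$ at the end of an iteration, and at least $-2\rho$ at the next point. In particular, a stiffening raises a cost by at most $2\rho$. The vectors $m^t$ are non-decreasing in $t$. Define $f_{T+1}$ from the final state, and put
\[
\textstyle\pi_t=\frac\sigma T-\ip{\nabla F_t(y^t)}{\Delta^t},\qquad K_t=\|\Delta^t\|_{m^t}^2,\qquad J_t=f_t(y^t)-f_{t+1}(y^t).
\]
New dampers vanish at $y^t$, and so do the terms of rows that wake up, fall asleep or have just been stiffened. Therefore $J_t\ge0$ is the sum of the values at $y^t$ of the removed dampers and of the old terms of the stiffened rows.

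\begin{lemma}\label{lem:energy}
On the event of Lemma~\ref{lem:sparse}, the following hold after each iteration $t$.
\begin{enumerate}
\item[(a)] Both $\hat c$ and $Ay^t$ are at most $\tilde c+\theta\one\le c+\sigma\one$.
\item[(b)] At most $\ell N$ rows were awake in the iteration, and $\ip{\nabla F_t(y^t)}{y^t-y}\le\sigma/T$ for all $y\in B_t$. In particular, $\pi_t\ge0$.
\item[(c)] $\sum_{j=1}^t(\pi_j+K_j+J_j)\le11\sigma$.
\item[(d)] The rows stiffened so far have total weight at most $44\ell^7$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $t$. Statements (a), (c) and (d) hold for $t=0$.

(a) By (d) for $t-1$, a row has been stiffened at most $\log_2(44S\ell^7)\le\ell$ times before iteration $t$. Hence $\ip{A_k}{y^t}$ and the new $\hat c_k$ are at most $\tilde c_k+2(\ell+1)\rho\le\tilde c_k+\theta$.

(b) Awake rows satisfy $\tilde c_k-\ip{A_k}{y^{t-1}}\le s_k(y^{t-1})<\theta$. By (a) for $t-1$, Lemma~\ref{lem:sparse} assigns them to variables, at most $\ell$ to each. For an awake, never stiffened row with two variables, exempt the variable to which it is not assigned. For a damper with two variables, exempt the right one. By Lemma~\ref{lem:damper}, the left side of \eqref{eq:load} is at most
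\[
\textstyle\frac\ell S+\frac{n_i}M+\frac2S+\sum_{k\text{ long or stiffened}}\mu_k|A_{ki}|\le2\ell m_i^t .
\]
By Lemma~\ref{lem:sweep}, the sweeps reduce $F_t-\min_{B_t}F_t$ by a factor of at least $e^\ell$.

By (d) for $t-1$, the terms of $f_t$ have total weight $\cO(\ell^7)$, and
\begin{equation}\label{eq:mass}
\|m^t\|_1\le3+44\ell^7\le45\sigma/\rho .
\end{equation}
At $y^{t-1}$, the derivative $\psi_e'$ is at most $\omega_e/\theta$ for a damper and at most $\mu_e$ for any other term. Also $\|p^{t-1}\|_1\le\rho\|m^t\|_1$. So $\|\nabla F_t(y^{t-1})\|_1=\cO(\ell^7)$, and the initial gap on $B_t$ is $\cO(\rho\ell^7)=\cO(1)$. For $y\in B_t$ and $\eta\in(0,1]$, the bounds on the weights give
\[
F_t(y^t)-\cO(e^{-\ell})\le F_t(y^t+\eta(y-y^t))\le F_t(y^t)+\eta\ip{\nabla F_t(y^t)}{y-y^t}+\cO(\eta^2).
\]
With $\eta=e^{-\ell/2}$ we get $\ip{\nabla F_t(y^t)}{y^t-y}=\cO(e^{-\ell/2})\le\sigma/T$.

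(c) For $j\le t$ we have
\begin{equation}\label{eq:grad}
\textstyle\nabla f_j(y^j)=\nabla F_j(y^j)+\frac1\rho\left((1-\rho)p^{j-1}-p^j\right).
\end{equation}
Since $m^j$ is non-decreasing, $\ip{p^{j-1}}{\Delta^j}\le(K_{j-1}+K_j)/2$, where $K_0=0$. By convexity,
\[
\textstyle f_j(y^j)-f_j(y^{j-1})\le\ip{\nabla f_j(y^j)}{\Delta^j}\le\frac\sigma T-\pi_j+\frac1\rho\left((1-\rho)\frac{K_{j-1}+K_j}2-K_j\right).
\]
Summation over $j$ gives
\[
\textstyle\sum_{j=1}^t(\pi_j+K_j+J_j)\le\sigma+f_1(y^0)-f_{t+1}(y^t).
\]
Here $f_1(y^0)=-\ip b{y^0}\le-V+8\sigma$ by \eqref{eq:warm}. By (a) and Lemma~\ref{lem:restore}, $f_{t+1}(y^t)\ge-\ip b{y^t}\ge-V-2\sigma$.

(d) If a stiffened row now has weight $\mu_k$, its last stiffening contributed at least $\frac{\mu_k/2}{2\rho}\rho^2=\mu_k\rho/4$ to $\sum_jJ_j$. By (c), these weights sum to at most $44\sigma/\rho=44\ell^7$.\qed
\end{proof}

\begin{lemma}\label{lem:gap}
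On the event of Lemma~\ref{lem:sparse}, Algorithm~\ref{alg:stage} returns $\bar x\ge0$ and a feasible point of \eqref{eq:dual} with gap at most $4\sigma$.
\end{lemma}
\begin{proof}
Fix $y\in Q$. The point $y^{t-1}+\frac\rho2(y-y^{t-1})$ lies in $B_t$, so Lemma~\ref{lem:energy}(b) gives $\ip{\nabla F_t(y^t)}{y^{t-1}-y}\le2\pi_t/\rho$. Hence
\begin{equation}\label{eq:vi}
\ip{\nabla F_t(y^t)}{y^t-y}\le\sigma/T+2\pi_t/\rho .
\end{equation}
Summation by parts shows that $\sum_{t=1}^T\ip{(1-\rho)p^{t-1}-p^t}{y^t-y}$ equals
\[
\textstyle(1-\rho)\sum_{t<T}\ip{p^t}{\Delta^{t+1}}+\rho\sum_{t<T}\ip{p^t}{y-y^t}+\ip{p^T}{y-y^T}.
\]
The first summand is at most $\sum_tK_t$, and the third is at most $2\rho\|m^T\|_1$. For the second, use $2\ip{p^t}{y-y^t}\le\|y-y^{t-1}\|_{m^t}^2-\|y-y^t\|_{m^t}^2$. As $m^t$ is non-decreasing and $|y_i-y_i^t|\le2$, the right sides add up to at most $4\|m^T\|_1$. So the second summand is also at most $2\rho\|m^T\|_1$. By \eqref{eq:mass}, \eqref{eq:grad}, \eqref{eq:vi} and Lemma~\ref{lem:energy}(c),
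\begin{equation}\label{eq:regret}
\textstyle\sum_t\ip{\nabla f_t(y^t)}{y^t-y}\le\sigma+\frac1\rho\sum_t(2\pi_t+K_t)+4\|m^T\|_1\le\sigma+\frac{202\sigma}\rho\le T\sigma .
\end{equation}

For a term $e$ of $f_t$ on row $k$, put $z=\ip{A_k}{y^t}$. Convexity and $\psi_e\ge0$ give $\psi_e'(z)(c_k-z)\le\psi_e(c_k)$. Since $c_k\le\hat c_k$, the value $\psi_e(c_k)$ is at most $\omega_e$ for a damper and is zero for any other term. Thus $\ip{x^t}{c-Ay^t}\le\sigma$ by Lemma~\ref{lem:damper}. With $\nabla f_t(y^t)=A^\top x^t-b$, this gives
\[
\ip{\nabla f_t(y^t)}{y^t-y}\ge\ip c{x^t}+\ip{b-A^\top x^t}y-\ip b{y^t}-\sigma .
\]
Average over $t$, apply \eqref{eq:regret} and maximise over $y\in Q$. We get $P(\bar x)\le\ip b{\bar y}+2\sigma$. Since $A\bar y\le c+\sigma\one$, Lemma~\ref{lem:restore} finishes the proof.\qed
\end{proof}

\subsection{Arithmetic Complexity}\label{sec:cost}

It remains to bound $W=\sum_G|G|$, the total size of all groups formed during a stage. A row whose slack decreases loads the dampers, and Lemma~\ref{lem:energy}(c) limits the total load. A slack cannot keep increasing unless it also decreases.

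\begin{lemma}\label{lem:work}
On the events of Lemmas~\ref{lem:sparse} and \ref{lem:damper}, $W=\cO(\ell^{21}M+\ell^2NT)$.
\end{lemma}
\begin{proof}
Call the period that a row spends in one group a \emph{stay}. There are $W$ stays. Let $W'$ of them end in ejection. Link two stays of a row if the first ends by expiry and the second begins at the same time. Along such a link, the largest power of two dividing the index of the batch increases, so a chain of linked stays has length at most $\ell$. A chain starts at time $0$, or after an ejection, or after an iteration in which the row was awake. Hence
\begin{equation}\label{eq:chains}
W\le\ell(M+W'+\ell NT).
\end{equation}

A row of $H(G)$ leaves with $z_k/s_k^{\rm in}\ge1/(2\ell^7)$. If it was sampled, then by \eqref{eq:damper} its damper contributes at least $\sigma q_k/(4\ell^{15}M)$ to $\sum_tJ_t\le11\sigma$. Together with \eqref{eq:sample}, this gives
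\begin{equation}\label{eq:down}
\textstyle\sum_G|H(G)|\le44\ell^{15}M+W/\ell^7 .
\end{equation}

For a stay, let $r=\log(1-z_k/s_k^{\rm in})$ be the logarithm of the ratio of the exit slack to the entry slack. By Lemma~\ref{lem:group}(a),
\[
|z_k|/(4D)\le|r|\le2|z_k|/D\le1 .
\]
The entry slack of a stay is at least the exit slack of the previous stay of the same row. Indeed, either they coincide, or the row woke up with slack below $\theta$. All slacks are at most $3$ by Lemma~\ref{lem:energy}(a). So the sum of $r$ over the stays of one row is at most $\log(3/\theta)\le\ell$, and the sum over all stays is at most $\ell M$.

Next we bound $[-r]_+$ using Lemma~\ref{lem:group}(b). It is at most $1$ for rows of $H(G)$. It is at most $70/\ell^5$ for doubtful rows, of which there are at most $W/\ell^2$. It is at most $2/\ell^7$ for the other survivors, and zero for the other ejected rows. By \eqref{eq:down},
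\[
\textstyle\sum|r|=\sum r+2\sum[-r]_+\le\ell M+88\ell^{15}M+146W/\ell^7 .
\]
At least $W'-W/\ell^2$ stays have $|r|\ge1/(16\ell^5)$. Therefore $W'=\cO(\ell^{20}M+W/\ell^2)$. Substituting into \eqref{eq:chains}, we obtain $W=\cO(\ell^{21}M+\ell^2NT+W/\ell)$ with an absolute constant. The last summand is absorbed by the left side.\qed
\end{proof}

Entry slacks lie in $[\theta,3]$, and $|\bar\alpha_k|,|\bar\alpha_k'|\in[\rho,1]$. So there are $\ell^{\cO(1)}$ groups at any time, and $\tO(S)$ dampers. By Lemma~\ref{lem:energy}(b), the terms of $f_t$ have $\tO(S)$ non-zero coefficients in total, and an iteration costs $\tO(S)$ apart from the screening. By Lemma~\ref{lem:group}(d), forming and maintaining the groups costs $\tO(W+M+NT)$. With Lemma~\ref{lem:work}, a stage costs $\tO(M+S/\sigma)$.

There are at most $\ell$ stages, each with $\sigma\ge\kappa\varepsilon/8$. With probability at least $1/2$, the events of Lemmas~\ref{lem:sparse} and \ref{lem:damper} hold in all of them, and then Lemma~\ref{lem:gap} gives the required gap. Feasibility and the gap can be checked in $\cO(M+S)$ operations, so we restart any run that fails the check or exceeds its budget. We have proved the main result.

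\begin{theorem}\label{thm:main}
Let $\|A_k\|_1\le1$ for all $k$, and let $y^\circ$ and $\kappa$ satisfy \eqref{eq:slater}. There is a randomised algorithm that always returns an $\varepsilon$-solution of \eqref{eq:primal} and \eqref{eq:dual}, and whose expected number of arithmetic operations is
\[
\textstyle\tO\left(M+\frac S{\kappa\varepsilon}\right).
\]
\end{theorem}

The proof never uses that a long row has three or more entries. If all rows are declared long, neither perturbation nor screening takes place. What remains is a deterministic method with a purely quadratic regulariser and complexity $\tO((N+\nnz A)/(\kappa\varepsilon))$, the bound of area convexity.

\section{Applications}\label{sec:app}

Consider a graph with edge set $E$ and no isolated vertices. Each vertex $v$ carries a probability vector $p_v$, which may be prescribed or free, and a cost vector $u_v$. Each edge $e=(v,v')$ carries a non-zero cost matrix $C_e\in\mathbb R_+^{n\times n}$ and column-stochastic matrices $L_{ev},L_{ev'}$ with $n$ rows. Let $Z$ be the total number of non-zero entries in the matrices $L$. The problem is
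\begin{equation}\label{eq:network}
\begin{gathered}
\textstyle\min_{p,\,X\ge0}\ \sum_v\ip{u_v}{p_v}+\sum_{e\in E}\ip{C_e}{X_e}\\
\text{subject to}\quad X_e\one=L_{ev}p_v,\quad X_e^\top\one=L_{ev'}p_{v'},\qquad e=(v,v')\in E.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:network}
An exactly feasible solution of \eqref{eq:network} whose cost is within $\varepsilon\sum_e\|C_e\|_\infty$ of the optimum can be found in $\tO(|E|n^2+(|E|n+Z)/\varepsilon)$ expected arithmetic operations. Here $\|C_e\|_\infty$ is the largest entry of $C_e$.
\end{theorem}
\begin{proof}
Subtracting constants, assume that $u_v=0$ at prescribed vertices and that the least entry of $u_v$ is zero at free ones. Put $w_e=\|C_e\|_\infty$ and $d_v=\sum_{e\ni v}w_e$. Let $x$ consist of the entries of $X_e'=w_eX_e$ and $p_v'=d_vp_v$, with costs $C_e/w_e$ and $u_v/d_v$. The edge equations are
\[
\textstyle X_e'\one-\frac{w_e}{d_v}L_{ev}p_v'=0,\qquad X_e'^\top\one-\frac{w_e}{d_{v'}}L_{ev'}p_{v'}'=0 .
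\]
The vertex equations are $\ip\one{p_v'}=d_v$ at a free vertex and $p_v'=d_vp_v$ at a prescribed one. Write all of them as $A^\top x=b$. Then $\|A_k\|_1=2$, $\|b\|_1=2\sum_ew_e$, and the entries of the plans give short rows. So $M\le|E|n^2+Z$ and $S=\cO(|E|n+Z)$.

Let $y^\circ$ equal $-1/2$ on edge equations and $-1$ on vertex equations. Then $Ay^\circ\le-\frac12\one$, while $c\ge0$. After halving $A$, $b$ and $c$, Theorem~\ref{thm:main} applies with $\kappa=1/4$. With accuracy $\varepsilon/2$, it returns $x\ge0$ for which $P(x)$, in the original scaling, exceeds the optimum of \eqref{eq:network} by at most $\varepsilon\sum_ew_e$.

We turn $x$ into a feasible solution of cost at most $P(x)$. First repair the vertex equations. Reset a prescribed $p_v'$ to its value. Scale a free $p_v'$ down if its mass is too large, and otherwise add the missing mass at an entry of zero cost. This does not increase $\ip cx$. The $\ell_1$-residual of the edge equations grows by at most the removed residual of the vertex equations, so $P$ does not increase.

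Then round each plan as in \cite{altschuler}. Scale down the rows with excessive sums, do the same for the columns, and add the rank-one matrix that fills the deficits. The added mass is at most the $\ell_1$-residual of the equations of this edge, and each unit of it costs at most $1$. The repair takes $\cO(|E|n^2+Z)$ operations.\qed
\end{proof}

If all matrices $L$ are identities and all vertices are free, \eqref{eq:network} is the local polytope relaxation of MAP inference in a pairwise graphical model with $n$ labels \cite{wainwright}. Theorem~\ref{thm:network} solves it in time nearly linear in the size of the cost tables for every $\varepsilon\ge1/n$, on any graph and for arbitrary costs. With some vertices prescribed, it is the Wasserstein propagation problem \cite{solomon}. A star with prescribed leaves gives the barycenter problem, for which Euclidean regularisation was proposed as future work in \cite{source}. A single edge with one free end and a kernel $L$ gives deconvolution, that is, minimisation over $p$ of the transport cost between $Lp$ and an observed histogram.

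\begin{corollary}\label{cor:positive}
If $A\ge0$ and $c\ge0$, then an $\varepsilon$-solution can be found in $\tO(M+S/\varepsilon)$ expected arithmetic operations, whatever the norms of the rows are.
\end{corollary}
\begin{proof}
Delete zero rows, and divide $A_k$ and $c_k$ by $\|A_k\|_1$, which only rescales $x_k$. Then \eqref{eq:slater} holds with $y^\circ=-\one$ and $\kappa=1$.\qed
\end{proof}

This covers transport with penalised marginals between $n$ sources and $n$ destinations along $M$ routes, where each route multiplies the mass it carries by its own factor. The cost is $\tO(M+n/\varepsilon)$, independently of the size of these factors.

\section{Discussion}

The growth with the dimension found in \cite{source} is not forced by the quadratic form of the regulariser. Once the weights are allowed to adapt, Euclidean regularisation matches the best first-order bound for general constraints. Once ties in the costs are broken, its zeros remove the transport variables from the accuracy-dependent part of the complexity.

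The result is asymptotic. The powers of the logarithm are large and have not been optimised, operations are counted in exact arithmetic, and we report no experiments. Two questions remain open. One is whether the screening can be simplified enough to be useful in practice. The other is whether variables that occur in three equations can be made nearly free as well.

\end{document}
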